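\documentclass[twoside,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}_{\alpha}}
\newcommand{\bQ}{\mathbf{Q}_{\alpha}}
\newcommand{\bB}{\mathbf{B}_{\alpha}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\tb}{\tilde{\mathbf{b}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf A short convergence proof of the BASI method for a class of two-by-two block complex linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.} The block alternating splitting iteration (BASI) method solves a complex linear system that comes from time-periodic parabolic optimal control. For symmetric positive definite mass and stiffness matrices, Salkuyeh and Pourbagher bounded the spectral radius of its iteration matrix by an explicit number which is less than one for every positive iteration parameter. We give a shorter proof of the same bound. The Pythagorean theorem, used once in each half-step, expresses the squared modulus of an eigenvalue exactly as a product of two Rayleigh quotients, and the bound is read off from this formula. No similarity transformation or matrix norm is needed. When the two matrices are only positive semidefinite, the formula shows that no eigenvalue has modulus below $1/2$, and that the spectral radius is less than one exactly when the matrices have no common nonzero null vector.\\[-3mm]

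\noindent\hrulefill

\pagestyle{myheadings}
\markboth{A short convergence proof of the BASI method}{A short convergence proof of the BASI method}
\thispagestyle{empty}

\section{Introduction}\label{Sec1}

Let $\Omega\subset\mathbb{R}^d$, $d\le 3$, be a bounded Lipschitz domain, and let $T,\nu>0$. The linear systems of this paper originate in the control problem
\begin{align*}
\min_{y,u}\quad &\frac12\int_0^T\!\!\int_\Omega |y-y_d|^2\,dx\,dt+\frac{\nu}{2}\int_0^T\!\!\int_\Omega |u|^2\,dx\,dt,\\
\text{s.t.}\quad &\partial_t y-\Delta y=u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),
\end{align*}
where the state $y$ and the control $u$ are $T$-periodic in time. For a target $y_d(x)e^{i\omega t}$ with $\omega\in(2\pi/T)\mathbb{Z}$, a finite element discretization leads to the optimality system (see \cite{Krendl,SP})
\begin{equation}\label{MAIN}
Ax\equiv
\begin{pmatrix} M&\sqrt{\nu}(K-i\omega M)\\ \sqrt{\nu}(K+i\omega M)&-M\end{pmatrix}
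\begin{pmatrix}\bar y\\ \bar q\end{pmatrix}
=\begin{pmatrix}M\bar y_d\\ 0\end{pmatrix}\equiv b.
\end{equation}
The mass matrix $M$ and the stiffness matrix $K$ are real, of order $m$, and symmetric positive definite (SPD). The vectors $\bar y$, $\bar y_d$ and $\bar q$ represent the state, the target and a scaled Lagrange multiplier.

Krendl et al.\ \cite{Krendl} constructed preconditioners for \eqref{MAIN}. Zheng et al.\ \cite{Zheng} introduced the block alternating splitting (BAS) iteration and proved its convergence for $\alpha\ge\nu\omega^2/2$, where $\alpha$ is the iteration parameter. The ASSS method of Salkuyeh \cite{Salkuyeh}, which works with a real form of \eqref{MAIN}, converges for every $\alpha>0$. Salkuyeh and Pourbagher \cite{SP} then proposed the BASI method for the complex form. Their main theorem is an explicit bound $\eta_\alpha<1$ for the spectral radius of its iteration matrix, valid for SPD $M$ and $K$ and all $\alpha>0$.

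The proofs in \cite{Salkuyeh,SP} follow the pattern used by Bai et al.\ \cite{BBC} for the modified Hermitian and skew-Hermitian splitting (MHSS) iteration. A similarity transformation turns the iteration matrix into a product $UV$, where each factor is a quotient of two shifted matrices. One then applies
\begin{equation}\label{OLD}
\rho(UV)\le\|UV\|_2\le\|U\|_2\|V\|_2
\end{equation}
and computes the two matrix norms. In \cite{BBC} this is done by diagonalizing the factors. In \cite{Salkuyeh,SP} it is done by expanding $U^HU$ and $V^HV$ and rearranging the results with commutation relations.

Our notation is as follows. The symbols $\sigma(\cdot)$, $\rho(\cdot)$ and $(\cdot)^H$ stand for spectrum, spectral radius and conjugate transpose, and $\|v\|$ is the Euclidean length of a vector $v$. The identity matrices of orders $m$ and $2m$ are $I$ and $\bI$. We abbreviate symmetric positive semidefinite as SPSD.

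In this paper we prove the theorem of \cite{SP}, with the same hypotheses and the same constant, by comparing the lengths of the two sides of each half-step. This gives an exact formula for the modulus of every eigenvalue, which replaces the similarity transformation, the estimate \eqref{OLD} and the computation of matrix norms. The tools are classical. Expanding $\|\alpha v\pm Dv\|^2$ for a matrix $D$ is the idea behind Kellogg's lemma \cite{Kellogg}. An eigenvector and its half-step image were also used by Masoudi and Salkuyeh \cite{Masoudi}, to characterize the convergence of a splitting into two positive semidefinite matrices. No result of these papers is assumed in our proofs.

\section{The BASI method}\label{Sec2}

We first recall the method from \cite{SP}. Let $\nu>0$ and $\omega\in\mathbb{R}$, and put $\tau=\omega\sqrt{\nu}$ and $\theta=1+\tau^2$. Define
\[
\bS_1=\begin{pmatrix} I&-i\tau I\\ i\tau I&-I\end{pmatrix},\qquad
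\bS=\frac{1}{\sqrt{\theta}}\begin{pmatrix}-i\tau I&I\\ -I&i\tau I\end{pmatrix},
\]
and
\[
\bE=\theta\,\diag(M,M),\qquad \bF=\sqrt{\nu\theta}\,\diag(K,K).
\]
Since $\bS_1^H\bS_1=\theta\bI$, multiplication by $\bS_1^H$ turns \eqref{MAIN} into the equivalent system
\begin{equation}\label{SYS}
\tA x\equiv(\bE+\bS\bF)x=\tb,\qquad \tb=\bS_1^Hb.
\end{equation}
The matrix $\bS$ is skew-Hermitian and has orthonormal columns, so $\bS^2=-\bI$. It enters the spectral estimate only through the following Pythagorean identity.

\begin{lemma}\label{LEM}
Let $\bD=\diag(G,G)$, where $G\in\mathbb{R}^{m\times m}$ is symmetric. Then, for all $\alpha\in\mathbb{R}$ and $v\in\mathbb{C}^{2m}$,
\[
\|\alpha v\pm\bS\bD v\|^2=\alpha^2\|v\|^2+\|\bD v\|^2 .
\]
\end{lemma}

\begin{proof}
The matrix
$\bS\bD=\theta^{-1/2}\left(\begin{smallmatrix}-i\tau G&G\\ -G&i\tau G\end{smallmatrix}\right)$
is skew-Hermitian, so the cross term $\pm2\alpha\operatorname{Re}(v^H\bS\bD v)$ vanishes. Also $\|\bS\bD v\|=\|\bD v\|$, since $\bS$ is unitary.
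\end{proof}

\noindent\textbf{The BASI method \cite{SP}.} {\it Fix $\alpha>0$ and $x^{(0)}\in\mathbb{C}^{2m}$. For $k=0,1,2,\ldots$, solve}
\begin{equation}\label{BASI}
\left\{
\begin{aligned}
(\alpha\bI+\bE)x^{(k+\frac12)}&=(\alpha\bI-\bS\bF)x^{(k)}+\tb,\\
(\alpha\bI+\bF)x^{(k+1)}&=(\alpha\bI+\bS\bE)x^{(k+\frac12)}-\bS\tb.
\end{aligned}
\right.
\end{equation}

The iteration matrix is
\[
\bP=(\alpha\bI+\bF)^{-1}(\alpha\bI+\bS\bE)(\alpha\bI+\bE)^{-1}(\alpha\bI-\bS\bF).
\]
Every solution of \eqref{SYS} is a fixed point of both half-steps; for the second one, multiply \eqref{SYS} by $-\bS$. Hence each null vector of $\tA$ satisfies $\bP x=x$, and each iteration multiplies the error by $\bP$. If $\rho(\bP)<1$, the system therefore has a unique solution, and the iterates converge to it. We now prove the main theorem of \cite{SP}.

\begin{theorem}\label{THM}
Let $M,K\in\mathbb{R}^{m\times m}$ be SPD, $\nu>0$ and $\omega\in\mathbb{R}$. For every $\alpha>0$,
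\[
\rho(\bP)\le\eta_\alpha=
\max_{\lambda\in\sigma(M)}\frac{\sqrt{\alpha^2+\theta^2\lambda^2}}{\alpha+\theta\lambda}\;
\max_{\mu\in\sigma(K)}\frac{\sqrt{\alpha^2+\nu\theta\mu^2}}{\alpha+\sqrt{\nu\theta}\,\mu}<1.
\]
In particular, the BASI method converges to the solution of \eqref{MAIN} from every initial guess.
\end{theorem}

\begin{proof}
Let $\bP x=zx$ with $x\ne0$. By the definition of $\bP$, there is a vector $y$ with
\begin{equation}\label{HALF}
\alpha y+\bE y=\alpha x-\bS\bF x,\qquad z(\alpha x+\bF x)=\alpha y+\bS\bE y.
\end{equation}
Take squared lengths and apply Lemma \ref{LEM} to the right-hand sides:
\[
\|\alpha y+\bE y\|^2=\alpha^2\|x\|^2+\|\bF x\|^2,\qquad
|z|^2\|\alpha x+\bF x\|^2=\alpha^2\|y\|^2+\|\bE y\|^2.
\]
The first equality shows that $y\neq0$, and the two together give
\begin{equation}\label{KEY}
|z|^2=\frac{\alpha^2\|y\|^2+\|\bE y\|^2}{\|\alpha y+\bE y\|^2}\cdot
\frac{\alpha^2\|x\|^2+\|\bF x\|^2}{\|\alpha x+\bF x\|^2}.
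\end{equation}
Let $y_j$ be the coordinates of $y$ in an orthonormal eigenbasis of $\bE$, whose eigenvalues are $\theta\lambda_j$ with $\lambda_j\in\sigma(M)$. The first quotient in \eqref{KEY} is then
\[
\frac{\sum_j(\alpha^2+\theta^2\lambda_j^2)|y_j|^2}{\sum_j(\alpha+\theta\lambda_j)^2|y_j|^2}
\le\max_{\lambda\in\sigma(M)}\frac{\alpha^2+\theta^2\lambda^2}{(\alpha+\theta\lambda)^2}.
\]
The second is bounded likewise, with $\sqrt{\nu\theta}\,\mu$, $\mu\in\sigma(K)$, in place of $\theta\lambda$. Thus $|z|\le\eta_\alpha$. Finally, $\eta_\alpha<1$ because $\alpha^2+t^2<(\alpha+t)^2$ for $t>0$.
\end{proof}

\begin{remark}\rm
The cancellation in Lemma \ref{LEM} also occurs inside the norm computations of \cite{Salkuyeh,SP}. Here it is applied to the half-steps themselves, so no inverse has to be moved past another factor. Moreover, convergence is already visible in \eqref{KEY}, before any diagonalization. The two denominators exceed their numerators by $2\alpha\,y^H\bE y>0$ and $2\alpha\,x^H\bF x>0$, respectively, so $|z|<1$. The eigenbases serve only to identify the constant $\eta_\alpha$. This constant is attained when $m=1$, since the two quotients then do not depend on $x$ and $y$.
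\end{remark}

It is noted in \cite{SP} that $K$ may be SPSD when $M$ is SPD. Formula \eqref{KEY} allows both matrices to be singular, and it also gives a lower bound. For the related theory of MHSS on singular systems, see Chen and Liu \cite{ChenLiu}.

\begin{corollary}\label{COR1}
Let $M,K\in\mathbb{R}^{m\times m}$ be SPSD, $\nu>0$, $\omega\in\mathbb{R}$ and $\alpha>0$. Then
\[
\tfrac12\le|z|\le\eta_\alpha\le1\qquad\text{for all }z\in\sigma(\bP).
\]
Furthermore, $\rho(\bP)<1$ if and only if $M$ and $K$ have no common nonzero null vector.
\end{corollary}

\begin{proof}
Except for its last sentence, the proof of Theorem \ref{THM} uses only that $M$ and $K$ are SPSD. So \eqref{KEY} holds and $|z|\le\eta_\alpha$, where now $\eta_\alpha\le1$. Each quotient in \eqref{KEY} is at least $1/2$, because $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$. Hence $|z|\ge1/2$.

If $|z|=1$, both quotients equal one. This means $y^H\bE y=x^H\bF x=0$, that is, $\bE y=\bF x=0$. The first equation of \eqref{HALF} then gives $y=x$, so a nonzero block of $x$ is annihilated by both $M$ and $K$. Conversely, if $Mg=Kg=0$ and $g\ne0$, then $x=\left(\begin{smallmatrix}g\\0\end{smallmatrix}\right)$ satisfies $\bP x=x$.
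\end{proof}

\section{The BASI preconditioner}\label{Sec3}

The two half-steps in \eqref{BASI} combine to $x^{(k+1)}=\bP x^{(k)}+\bQ\tb$, where
\[
\bQ=\alpha(\alpha\bI+\bF)^{-1}(\bI-\bS)(\alpha\bI+\bE)^{-1}.
\]
This matrix is nonsingular, since $(\bI-\bS)(\bI+\bS)=2\bI$. Its inverse $\bB=\bQ^{-1}$ is the BASI preconditioner of \cite{SP} for the system \eqref{SYS}. The results of Section \ref{Sec2} place the preconditioned spectrum in an annulus centred at $1$.

\begin{corollary}\label{COR2}
Under the assumptions of Theorem \ref{THM}, for every $\alpha>0$, each eigenvalue $\xi$ of $\bB^{-1}\tA$ satisfies
\[
\tfrac12\le|\xi-1|\le\eta_\alpha<1.
\]
\end{corollary}

\begin{proof}
Any vector $x$ is a fixed point of \eqref{BASI} for the right-hand side $\tb=\tA x$. Therefore $\bI=\bP+\bQ\tA$, and $1-\xi$ is an eigenvalue of $\bP$. Apply Corollary \ref{COR1} and Theorem \ref{THM}.
\end{proof}

\section{Conclusion}\label{Sec4}

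For SPD matrices $M$ and $K$, the convergence bound of Salkuyeh and Pourbagher follows from the Pythagorean theorem and a termwise comparison of two sums. The exact formula \eqref{KEY} behind this proof remains valid for SPSD matrices. In that setting it decides when the spectral radius is less than one, and it shows that no choice of $\alpha>0$ brings the spectral radius below $1/2$.

\end{document}
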